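# Diffusion M-estimate Algorithms for Arbitrary Regressors: The Minimax Cost of Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines how well an adaptive filter can perform in impulsive noise when its input obeys no statistical model. The regressors have length $L$ and norm at most one, and may depend on the past in any way. The unknown vector has norm at most $R$. Given the past and the current regressors, the noise is symmetric with variance at most $\sigma^2$, except with probability $p\in(0,1/2)$, when it is an impulse of any size. A part $q\le p$ of that probability may be adversarial, and the rest is symmetric. We prove that the minimax expected cumulative excess squared error over $T$ iterations equals, up to factors depending only on $p$, the smaller of $R^2T$ and

$$q^2\sigma^2T+\sigma^2L\log\Big(1+\frac{R\sqrt T}{\sigma L}\Big)+R^2\log\big(1+\min\{L,T\}\big).$$

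The upper bound comes from two M-estimate algorithms whose thresholds depend on the direction of the regressor. Their cascade is tuned with $R,p,\sigma,T$ and costs $O(L^3)$ per iteration. For $T\ge L$, its diffusion form meets the same bound on every network with doubly stochastic weights. One of the two algorithms needs no noise level. It extends the $H^\infty$ energy bound of NLMS to impulsive noise at the price of a factor of order $\log L$, which is unavoidable.

## I. Introduction

In an adaptive network, nodes estimate a common vector $\boldsymbol w^o$ from streaming data and share their estimates with their neighbors [2]. The usual building block is the normalized least mean-square (NLMS) filter, whose best-known guarantee needs no model of the input. With unit step size, zero initialization and normalized data, every regressor sequence gives [3]

$$\sum_i e^2(i)\le\|\boldsymbol w^o\|^2+\sum_i v^2(i),\tag{1}$$

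where $e$ is the noise-free prediction error and $v$ is the noise.

Impulsive noise makes (1) useless, since one impulse can dominate the right-hand side. Robust filters therefore pass the output error through a nonlinearity [4], [5]. Yu *et al.* [1] introduced the diffusion normalized least mean M-estimate (D-NLMM) algorithm, which discards errors that exceed a multiple of a running median. They obtained stability conditions that do not involve the input power. Their analysis relies on the independence assumption and on contaminated-Gaussian noise, and it treats $\alpha$-stable noise only by simulation. This raises a basic question: can a filter resist impulses and still work for every input, as NLMS does, and at what cost?

Most rigorous results restrict the input or the noise. The stochastic gradient and quantile Kaczmarz methods of [6]–[9] require well-spread regressors. The exact recovery result of [10] is a batch method for i.i.d. regressors without background noise. Diffusion least squares allows dependent regressors but needs noise moments [11], and the binary-output method of [12] needs known noise laws and tampering probabilities.

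The closest work is that of Chen, Koehler, Moitra and Yau [13], who allow arbitrary regressors and corrupt each output adversarially with probability $p<1/2$. They show that every convex M-estimator can incur an error of order $p^3R\sigma$ per sample. For sub-Gaussian background noise, they use semidefinite and sum-of-squares programs to reach the cumulative error

$$O\big(p^2\sigma^2\log(1/p)\,T\big)+\mathrm{poly}(R,\sigma,L,p)\cdot o(T).\tag{2}$$

To our knowledge, neither a counterpart of (1) nor the minimax order of the error was known. Our contributions are the following. All of them assume regressors of norm at most one and a known bound $\|\boldsymbol w^o\|\le R$.

1) We prove a counterpart of (1) for noise whose magnitude exceeds an unknown level $\sigma(i)$ with conditional probability at most $p<1/2$. The cumulative error is $O\big(R^2\log(1+L)+\sum_i\sigma^2(i)\big)$, with constants depending only on $p$. The impulse amplitudes do not enter (Theorem 1).

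2) We give a least-squares-type recursion whose cumulative truncated error is logarithmic in $T$, apart from a term caused by noise asymmetry. It needs a bound on the noise scale. A cascade of the two algorithms removes the truncation (Theorems 2 and 3).

3) We prove matching lower bounds. They yield the minimax formula of the abstract for all $L,T,R,\sigma$ and $q$, up to factors depending only on $p$ (Theorem 4).

4) We show that D-NLMM can have an error linear in $T$ on a periodic input, even without impulses (Proposition 1).

Several tools are borrowed. Matrix exponentiated updates are from [14], and their second-order correction is from [15]. The log-determinant potential and the slab projection are familiar from online Newton methods [16], [17], and the information-form combination step is used in [11]. Enlarging a covariance after an outlier goes back to [18], and multiplicative reweighting of candidate vectors against corruptions appears in [19]. The new ingredients are the quadratic score of Lemma 1, which lets these tools learn the threshold together with the estimate, and the cascade.

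Section II sets up the model and examines D-NLMM. Section III constructs the algorithms, Section IV analyzes them, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\boldsymbol x\|_{\boldsymbol A}^2=\boldsymbol x^{\mathrm T}\boldsymbol A\boldsymbol x$. The standard basis vectors are $\boldsymbol\iota_1,\boldsymbol\iota_2,\dots$, and logarithms are natural. Clipping at level $x$ is written $h_x(r)=\max\{-x,\min\{r,x\}\}$. For a quantity $x_k(i)$ at node $k$ and time $i$,

$$\langle x\rangle_T=\frac1N\sum_{i=0}^{T-1}\sum_{k=1}^Nx_k(i).$$

The indices $k$ and $i$ are dropped within a single update.

## II. Signal Model and D-NLMM Algorithm

At time $i\ge0$, each of $N$ nodes receives a regressor $\boldsymbol u_{k,i}\in\mathbb R^L$ and issues a prediction $\hat d_k(i)$. It then observes

$$d_k(i)=\boldsymbol u_{k,i}^{\mathrm T}\boldsymbol w^o+v_k(i).\tag{3}$$

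Node $k$ gives weight $c_{m,k}\ge0$ to node $m$, and this weight is zero unless $m$ is $k$ or one of its neighbors. The matrix $\boldsymbol C=[c_{m,k}]$ is doubly stochastic, as it is under the Metropolis rule. Performance is measured by

$$\mathcal E_T=\langle e^2\rangle_T,\qquad e_k(i)=\boldsymbol u_{k,i}^{\mathrm T}\boldsymbol w^o-\hat d_k(i).\tag{4}$$

Thus $\mathrm E\{\mathcal E_T\}$ is the area under the network's excess mean-square-error curve.

The D-NLMM algorithm [1] starts from zero, predicts $\hat d_k(i)=\boldsymbol u_{k,i}^{\mathrm T}\boldsymbol w_{k,i}$, and performs

$$\boldsymbol w_{k,i+1}=\sum_mc_{m,k}\Big(\boldsymbol w_{m,i}+\mu_m\frac{\boldsymbol u_{m,i}\,\varphi'_{\xi_m}\big(d_m(i)-\hat d_m(i)\big)}{\|\boldsymbol u_{m,i}\|^2}\Big).\tag{5}$$

Here $\varphi'_\xi(r)$ is the modified Huber score, equal to $r$ for $|r|<\xi$ and to zero otherwise. The squared threshold $\xi_m^2$ is $\kappa^2$ times an exponentially weighted average of medians. Each median is taken over $N_w$ consecutive squared output errors.

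**Proposition 1.** *Let $L=2$, $N_w\ge3$, $0<\mu_k\le1$ and $\boldsymbol w^o=R\boldsymbol\iota_2$. At every node, let $\boldsymbol u_{k,i}=\boldsymbol\iota_2$ if $N_w$ divides $i+1$, and $\boldsymbol u_{k,i}=\boldsymbol\iota_1$ otherwise. If $|v_k(i)|\le R/(2\kappa+1)$ for all $k$ and $i<T$, then D-NLMM has $\mathcal E_T\ge R^2\lfloor T/N_w\rfloor$.*

*Proof:* Put $\bar v=R/(2\kappa+1)$. The first coordinate of each estimate is a convex combination of zero and noise samples. Hence the output errors on $\boldsymbol\iota_1$ have magnitude at most $2\bar v$. A full window contains only one sample of $\boldsymbol\iota_2$, so every threshold is at most $2\kappa\bar v$. While the second coordinates are zero, the output errors on $\boldsymbol\iota_2$ are at least $R-\bar v=2\kappa\bar v$ and are discarded. The second coordinates therefore stay at zero. ∎

For fixed $T$ and any fixed noise law, the hypothesis holds with probability tending to one as $R\to\infty$. The median rule fails because it mistakes a rarely excited direction for an impulse.

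## III. Proposed Directional M-estimate Algorithms

### A. Directional Threshold

Each node will keep a matrix from which it computes a number $s>0$, its forecast of the squared error along the current regressor. For a noise allowance $\rho\ge0$, the threshold is $\xi=\sqrt{s+\rho^2}$. An output error $r$ receives a signed weight $a$ and a score $\chi$:

$$a(r)=\frac{\xi^2-r^2}{\xi^2+r^2},\qquad\chi(r)=\frac{2sr}{\xi^2+r^2}+\frac{2\rho^2}{\xi^2}h_\xi(r).\tag{6}$$

Note that $|a|\le1$ and $|\chi|\le2\xi$. A candidate vector whose output exceeds the prediction by $e$ is rewarded with

$$G=a(r)(s-e^2)+2\chi(r)e.\tag{7}$$

This reward averages to zero over any population of candidates in which $e$ has mean zero and variance $s$. Lemma 1 will show that it favors the true vector.

A sample with $|r|>\xi$ has a negative weight, so it lowers the node's confidence along its regressor. If it was an impulse, later samples restore the confidence. If it revealed a real error, later samples keep raising the threshold in that direction.

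Both recursions below have a margin parameter $0<\delta<1$. When $\boldsymbol u=\boldsymbol 0$, they predict zero and skip the adaptation step.

### B. Derivation of D-NDM

The reward (7) is a quadratic form in the extended vector $\mathrm{col}\{\boldsymbol w/R,1\}$. The diffusion normalized directional M-estimate (D-NDM) algorithm accumulates these forms in a symmetric matrix $\boldsymbol S_{k,i}$ of order $L+1$, with $\boldsymbol S_{k,0}=\boldsymbol 0$.

Let $\boldsymbol n=\boldsymbol\iota_{L+1}$, $\bar{\boldsymbol u}=\mathrm{col}\{\boldsymbol u,0\}$ and $\boldsymbol M=\exp(\boldsymbol S_{k,i})$. The node computes

$$t=\frac{\bar{\boldsymbol u}^{\mathrm T}\boldsymbol M\boldsymbol n}{\boldsymbol n^{\mathrm T}\boldsymbol M\boldsymbol n},\qquad\boldsymbol z=\bar{\boldsymbol u}-t\boldsymbol n,\qquad s=\frac{\boldsymbol z^{\mathrm T}\boldsymbol M\boldsymbol z}{\boldsymbol n^{\mathrm T}\boldsymbol M\boldsymbol n},\tag{8}$$

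and predicts $\hat d=R\,h_1(t)$. It evaluates (6) with $\rho=0$ at $r=d/R-t$, and forms

$$\boldsymbol X_{k,i}=\frac\delta2\cdot\frac{a\,(s\,\boldsymbol n\boldsymbol n^{\mathrm T}-\boldsymbol z\boldsymbol z^{\mathrm T})+\chi\,(\boldsymbol z\boldsymbol n^{\mathrm T}+\boldsymbol n\boldsymbol z^{\mathrm T})}{1+s+t^2}.\tag{9}$$

Adaptation and combination are then

$$\boldsymbol S_{k,i+1}=\sum_mc_{m,k}\big(\boldsymbol S_{m,i}+\boldsymbol X_{m,i}-\boldsymbol X_{m,i}^2\big).\tag{10}$$

### C. Derivation of D-RDM

The diffusion recursive directional M-estimate (D-RDM) algorithm applies the same reward to a Gaussian population of candidates, with mean $\boldsymbol w_{k,i}$ and information matrix $\boldsymbol A_{k,i}$. Its parameters are $\rho\ge0$, $\varepsilon>0$ and $\Lambda>0$, with $\Lambda\ge\rho^2$. Initially $\boldsymbol w_{k,0}=\boldsymbol 0$ and $\boldsymbol A_{k,0}=\varepsilon\boldsymbol I$.

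The node sets $s=\boldsymbol u^{\mathrm T}\boldsymbol A^{-1}\boldsymbol u$ and predicts $\hat d=h_R(\boldsymbol u^{\mathrm T}\boldsymbol w)$. It evaluates (6) at $r=d-\hat d$. With $\eta=\delta/[12(\Lambda+s)]$, the adaptation step is

$$\begin{aligned}\boldsymbol w'&=\boldsymbol w-s^{-1}(\boldsymbol u^{\mathrm T}\boldsymbol w-\hat d)\,\boldsymbol A^{-1}\boldsymbol u,\\\boldsymbol A^+&=\boldsymbol A+\eta a\,\boldsymbol u\boldsymbol u^{\mathrm T},\\\boldsymbol w^+&=\boldsymbol w'+\eta\chi\,(\boldsymbol A^+)^{-1}\boldsymbol u.\end{aligned}\tag{11}$$

Since $\eta s<1$, the matrix $\boldsymbol A^+$ is positive definite. The combination step is

$$\boldsymbol A_{k,i+1}=\sum_mc_{m,k}\boldsymbol A^+_m,\qquad\boldsymbol w_{k,i+1}=\boldsymbol A_{k,i+1}^{-1}\sum_mc_{m,k}\boldsymbol A^+_m\boldsymbol w^+_m.\tag{12}$$

### D. The Cascade

For $\rho>0$, run D-RDM with $\Lambda=\rho^2$, and denote its prediction by $\hat d^{\,\mathrm R}$. Run D-NDM on the modified measurements

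$$d'=d-\varphi'_{2\rho}(d-\hat d^{\,\mathrm R}),\tag{13}$$

and output the predictions of D-NDM. A measurement close to $\hat d^{\,\mathrm R}$ is thus replaced by $\hat d^{\,\mathrm R}$, which removes its background noise. Every other measurement is passed on unchanged.

*Remark 1:* D-NDM needs only $R$ and $\delta$. Each algorithm costs $O(L^3)$ per node and iteration, plus $O(L^2)$ per neighbor. For a single node, the matrix inversion lemma reduces the cost of D-RDM to $O(L^2)$.

## IV. Performance Analysis

Let $\mathcal F_i$ contain everything that precedes the measurements at time $i$, including the current regressors. Write $\mathrm E_i$ and $\mathrm P_i$ for expectation and probability given $\mathcal F_i$.

*Assumption 1:* $\|\boldsymbol u_{k,i}\|\le1$ for all $k,i$, and $\|\boldsymbol w^o\|\le R$.

*Assumption 2:* For all $k,i$ and all $x>\rho$,

$$\mathrm E_i\big\{\min\{v_k^2(i)/x^2,1\}\big\}\le\frac{1-\delta}2.\tag{14}$$

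Unbounded regressors can be handled by dividing $(\boldsymbol u,d)$ by $\max\{1,\|\boldsymbol u\|\}$. The results then apply to the normalized errors. Assumption 2 bounds the mean modified Huber loss of the noise, and it is not used for D-NDM. We assume no independence over time or between nodes, and no excitation.

### A. Two Lemmas

**Lemma 1.** *Let $r=e+v$ in (7). Then*

$$G\ge\big(1-2\min\{v^2/\xi^2,1\}\big)(s+e^2)+\frac{4\rho^2}{\xi^2}\,e\,h_\xi(v).\tag{15}$$

*If $\rho=0$, then $a^2+\chi^2/s=1$ and*

$$G\ge s+e^2-2\min\{v^2,\,s+e^2\}.\tag{16}$$

*Proof:* By homogeneity we may take $\xi=1$, so that $s+\rho^2=1$. Put $f(r)=r/(1+r^2)$. Then $G=sG_0+\rho^2G_1$, where

$$G_0=a(r)(1-e^2)+4ef(r),\qquad G_1=-a(r)e^2+4eh_1(r).$$

Clearing denominators verifies the two identities

$$G_0=1+e^2-\frac{2v^2}{1+r^2},\tag{17}$$

$$-a(r)e^2+4ef(r)=a(v)e^2+4ef(v)+\frac{2e^2(1-rv)^2}{(1+r^2)(1+v^2)}.\tag{18}$$

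The Cauchy–Schwarz inequality gives $v^2=(r-e)^2\le(1+r^2)(1+e^2)$. Hence

$$G_0\ge1+e^2-2\min\{v^2,1+e^2\}\ge\big(1-2\min\{v^2,1\}\big)(1+e^2).$$

For $\rho=0$ we have $G=G_0$ and $\chi=2f$. This gives (16) and $a^2+\chi^2=1$.

The function $h_1-f$ is nondecreasing, because $f'\le1$ on $[-1,1]$ and $f'\le0$ outside. Therefore $e\,(h_1-f)(r)\ge e\,(h_1-f)(v)$. Together with (18), this gives

$$G_1\ge a(v)e^2+4eh_1(v).$$

Finally, $a(v)\ge1-2\min\{v^2,1\}$. Adding the bounds on $sG_0$ and $\rho^2G_1$ proves (15). ∎

By (16), a noise-free sample earns the true vector at least $s+e^2$, while no impulse can cost it more than $s+e^2$. This balance is why every $p<1/2$ can be tolerated.

**Lemma 2.** *Let $Z_k(i)$ be $\mathcal F_{i+1}$-measurable with $\mathrm E_i\{Z_k(i)\}\le0$. Suppose it lies in an $\mathcal F_i$-measurable interval of length $2\omega_k(i)$. For $\theta>0$ and $0<\beta<1$, with probability at least $1-\beta$,*

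$$\langle Z\rangle_T\le\frac\theta2\langle\omega^2\rangle_T+\frac1\theta\log\frac1\beta\qquad\text{for all }T.$$

*Proof:* Hoeffding's lemma gives $\mathrm E_i\{\exp(\theta Z_k-\theta^2\omega_k^2/2)\}\le1$. By convexity, the same holds when the exponent is averaged over $k$. So $\exp(\theta\langle Z\rangle_T-\theta^2\langle\omega^2\rangle_T/2)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it ever exceeds $1/\beta$ with probability at most $\beta$. ∎

### B. Energy Bound for D-NDM

Put $\ell_T=\log(1+\min\{L,NT\})$.

**Theorem 1.** *Let Assumption 1 hold. Let $\sigma_k(i)\ge0$ be any $\mathcal F_i$-measurable levels such that*

$$\mathrm P_i\{|v_k(i)|>\sigma_k(i)\}\le\frac{1-\delta}2.$$

*Then, with probability at least $1-\beta$, D-NDM satisfies*

$$\mathcal E_T\le\frac{176R^2}{\delta^2}\Big(\ell_T+\log\frac1\beta\Big)+\frac{88}\delta\langle\sigma^2\rangle_T\qquad\text{for all }T.\tag{19}$$

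*The bound also holds in expectation, with $\log(1/\beta)$ replaced by $1$.*

*Proof:* By scaling, take $R=1$. Let $\boldsymbol x^o=\mathrm{col}\{\boldsymbol w^o,1\}$, so that $\|\boldsymbol x^o\|^2\le2$. Let $\bar{\boldsymbol S}_T=N^{-1}\sum_k\boldsymbol S_{k,T}$. We bound $\boldsymbol x^{o\mathrm T}\bar{\boldsymbol S}_T\boldsymbol x^o$ from above and from below. Updates with $\boldsymbol u=\boldsymbol 0$ contribute nothing and are ignored.

Put $\mu=\delta/2$ and $\nu=1+s+t^2$. Then (9) reads $\boldsymbol X=(\mu/\nu)\boldsymbol B\boldsymbol O\boldsymbol B^{\mathrm T}$, with

$$\boldsymbol B=[\sqrt s\,\boldsymbol n,\ \boldsymbol z],\qquad\boldsymbol O=\begin{bmatrix}a&\chi/\sqrt s\\\chi/\sqrt s&-a\end{bmatrix}.$$

By Lemma 1, $\boldsymbol O$ is orthogonal. Also $\|\boldsymbol B\|^2\le s+\|\boldsymbol u\|^2+t^2\le\nu$. Hence $\|\boldsymbol X\|\le\mu<1/2$.

*Upper bound.* By (8), $\boldsymbol z^{\mathrm T}\boldsymbol M\boldsymbol n=0$, and so $\boldsymbol B^{\mathrm T}\boldsymbol M\boldsymbol B=s(\boldsymbol n^{\mathrm T}\boldsymbol M\boldsymbol n)\boldsymbol I_2$. Since $\mathrm{Tr}(\boldsymbol O)=0$, it follows that $\mathrm{Tr}(\boldsymbol M\boldsymbol X)=0$.

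The Golden–Thompson inequality states that $\mathrm{Tr}\exp(\boldsymbol S+\boldsymbol Y)\le\mathrm{Tr}(\exp\boldsymbol S\exp\boldsymbol Y)$ for symmetric matrices [22]. As $\exp(x-x^2)\le1+x$ for $x\ge-1/2$, we obtain

$$\mathrm{Tr}\exp(\boldsymbol S+\boldsymbol X-\boldsymbol X^2)\le\mathrm{Tr}\big(\boldsymbol M(\boldsymbol I+\boldsymbol X)\big)=\mathrm{Tr}\exp\boldsymbol S.$$

The function $\mathrm{Tr}\exp$ is convex and $\boldsymbol C$ is doubly stochastic. Hence $\sum_k\mathrm{Tr}\exp\boldsymbol S_{k,i}$ never increases, and $\mathrm{Tr}\exp\bar{\boldsymbol S}_T\le L+1$.

The range of $\bar{\boldsymbol S}_T$ lies in the span of $\boldsymbol n$ and the vectors $\bar{\boldsymbol u}_{k,i}$. Its rank is therefore at most $1+\min\{L,NT\}$. Each zero eigenvalue contributes one to the trace of the exponential, so $\lambda_{\max}(\bar{\boldsymbol S}_T)\le\ell_T$. Consequently,

$$\boldsymbol x^{o\mathrm T}\bar{\boldsymbol S}_T\boldsymbol x^o\le2\ell_T.\tag{20}$$

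*Lower bound.* Let $\tilde e=\boldsymbol z^{\mathrm T}\boldsymbol x^o=\boldsymbol u^{\mathrm T}\boldsymbol w^o-t$, so that $r=\tilde e+v$. Put $y=(s+\tilde e^2)/\nu$, and let $I$ be the indicator of $|v|>\sigma$. With $G$ evaluated at $\tilde e$,

$$\boldsymbol x^{o\mathrm T}\boldsymbol X\boldsymbol x^o=\frac{\mu G}\nu,\qquad\|\boldsymbol X\boldsymbol x^o\|^2\le\frac{\mu^2}\nu\|\boldsymbol B^{\mathrm T}\boldsymbol x^o\|^2=\mu^2y.$$

By (16), $G\ge(1-2I)(s+\tilde e^2)-2\sigma^2$. Define $Z=y\,(2I-1+\delta)$. Since $\nu\ge1$,

$$\boldsymbol x^{o\mathrm T}(\boldsymbol X-\boldsymbol X^2)\boldsymbol x^o\ge\mu\Big(\frac\delta2y-Z-2\sigma^2\Big).$$

Combination preserves network averages, so $\bar{\boldsymbol S}_T=\langle\boldsymbol X-\boldsymbol X^2\rangle_T$. Comparison with (20) gives, on every sample path,

$$\frac\delta2\langle y\rangle_T\le\frac{4\ell_T}\delta+2\langle\sigma^2\rangle_T+\langle Z\rangle_T.\tag{21}$$

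*Concentration.* From $\tilde e^2\le2+2t^2$ we get $y\le2$. The variable $Z$ has nonpositive conditional mean and lies in an interval of length $2y$. Lemma 2 with $\theta=\delta/4$ gives, with probability at least $1-\beta$ and for all $T$,

$$\langle Z\rangle_T\le\frac\delta4\langle y\rangle_T+\frac4\delta\log\frac1\beta.$$

Then (21) yields

$$\langle y\rangle_T\le\frac{16}{\delta^2}\Big(\ell_T+\log\frac1\beta\Big)+\frac8\delta\langle\sigma^2\rangle_T.$$

*Conclusion.* From $t^2\le2+2\tilde e^2$ we get $\nu\le3+2(s+\tilde e^2)$. Clipping ensures $|e|\le\min\{|\tilde e|,2\}$. Since $x/(3+2x)$ is increasing,

$$y\ge\frac{e^2}{3+2e^2}\ge\frac{e^2}{11}.$$

This proves (19). Integrating the exponential tail gives the bound in expectation. ∎

### C. Logarithmic Bound for D-RDM and the Cascade

Theorem 1 pays for all of the background noise, as (1) does. D-RDM pays a linear term only for noise asymmetry, which we measure by

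$$b_k(i)=\sup_{x>\rho}\ \frac{\rho^2}{x^2}\,\big|\mathrm E_i\{h_x(v_k(i))\}\big|.\tag{22}$$

This quantity vanishes for conditionally symmetric noise. Put

$$D_T=\varepsilon R^2+L\log\Big(1+\frac{\delta T}{12\varepsilon\Lambda L}\Big).\tag{23}$$

**Theorem 2.** *Under Assumptions 1 and 2, D-RDM satisfies*

$$\mathrm E\langle\min\{e^2,\Lambda\}\rangle_T\le\frac{24\Lambda D_T+16\,\mathrm E\langle b^2\rangle_T}{\delta^2}.\tag{24}$$

*Moreover, with probability at least $1-\beta$, for all $T$,*

$$\langle\min\{e^2,\Lambda\}\rangle_T\le\frac{48\Lambda D_T+32\langle b^2\rangle_T+200\max\{\Lambda,4R^2\}\log(1/\beta)}{\delta^2}.\tag{25}$$

*Proof:* See Appendix A. ∎

**Theorem 3.** *Under Assumptions 1 and 2 with $\rho>0$, the cascade satisfies*

$$\mathrm E\{\mathcal E_T\}\le c_0\Big(\frac{R^2\ell_T}{\delta^2}+\frac{\rho^2D_T+\mathrm E\langle b^2\rangle_T}{\delta^3}\Big)\tag{26}$$

*for an absolute constant $c_0$. With probability at least $1-2\beta$, the bound holds for all $T$ without expectations, after adding $c_0(R^2+\rho^2)\delta^{-3}\log(1/\beta)$.*

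*Proof:* Let $e^{\mathrm R}$ be the error (4) of D-RDM. Let $v'=d'-\boldsymbol u^{\mathrm T}\boldsymbol w^o$ be the noise seen by D-NDM. Suppose that $|v|<\rho$. There are two cases.

- If $|e^{\mathrm R}+v|<2\rho$, then $v'=-e^{\mathrm R}$ and $|e^{\mathrm R}|<3\rho$.
- Otherwise, $v'=v$ and $|e^{\mathrm R}|>\rho$.

In both cases $|v'|\le3\min\{|e^{\mathrm R}|,\rho\}$. Letting $x\downarrow\rho$ in (14) gives $\mathrm P_i\{|v|\ge\rho\}\le(1-\delta)/2$. Theorem 1 therefore applies to $v'$ with the levels

$$\sigma_k(i)=3\min\{|e^{\mathrm R}_k(i)|,\rho\}.$$

These levels are $\mathcal F_i$-measurable, and D-NDM does not need to know them. Theorem 2 with $\Lambda=\rho^2$ bounds $\langle\sigma^2\rangle_T$, which proves both claims. ∎

### D. Minimax Error

Let $0\le q\le p$ and $\sigma\ge0$. The class $\mathcal V(\sigma,p,q)$ consists of the noise processes for which the law of $v_k(i)$ given $\mathcal F_i$ has the form

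$$(1-p)F_0+(p-q)F_1+qF_2.\tag{27}$$

Here $F_0$ is symmetric with variance at most $\sigma^2$, $F_1$ is symmetric, and $F_2$ is arbitrary. All three may depend on $k$, $\mathcal F_i$ and $\boldsymbol w^o$.

The contaminated-Gaussian noise of [1] corresponds to $q=0$. So does every symmetric $\alpha$-stable law, for a finite $\sigma$: take $F_0$ to be that law conditioned on a central interval of probability $1-p$. Fully adversarial impulses correspond to $q=p$.

For a single node, define $\mathcal E_T^*=\inf\sup\mathrm E\{\mathcal E_T\}$. The infimum is over all causal, possibly randomized predictors. The supremum is over all regressors and vectors satisfying Assumption 1, and all noises in $\mathcal V(\sigma,p,q)$. Put

$$\Psi=q^2\sigma^2T+\sigma^2L\log\Big(1+\frac{R\sqrt T}{\sigma L}\Big)+R^2\log\big(1+\min\{L,T\}\big),\tag{28}$$

where the middle term is zero if $\sigma=0$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $L,T\ge1$, $R>0$, $\sigma\ge0$, $0<p<1/2$ and $0\le q\le p$,*

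$$\frac{c_1}{\log(16/p)}\min\{R^2T,\Psi\}\le\mathcal E_T^*\le\frac{c_2}{(1-2p)^4}\min\{R^2T,\Psi\}.\tag{29}$$

*The lower bound already holds for deterministic regressors and i.i.d. noise with Gaussian $F_0$. For $T\ge L$, the cascade (or D-NDM, if $\sigma=0$) attains $\mathrm E\{\mathcal E_T\}\le c_2(1-2p)^{-4}\Psi$ on every network with doubly stochastic weights.*

*Proof:* The lower bound is proved in Appendix B. For the upper bound, predicting zero costs at most $R^2T$. If $\sigma=0$, apply Theorem 1 with $\delta=1-2p$ and zero levels.

If $\sigma>0$, put $\gamma=R\sqrt T/\sigma$ and run the cascade with

$$\delta=\frac{1-2p}2,\qquad\rho^2=\frac{2\sigma^2}\delta,\qquad\varepsilon=\frac{\min\{L,\gamma\}}{R^2}.$$

The left side of (14) is at most $p+\sigma^2/\rho^2=(1-\delta)/2$, so Assumption 2 holds. Only $F_2$ contributes to (22), so $b\le q\rho$.

If $\gamma\le L$, then $D_T\le2\gamma$. If $\gamma>L$, then $D_T\le L+L\log(1+\gamma^2/L^2)$. In both cases $D_T\le4L\log(1+\gamma/L)$.

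Finally, $\ell_T=\log(1+\min\{L,T\})$ when $N=1$ or $T\ge L$. Substituting these bounds into (26) completes the proof. ∎

### E. Some Insights

*Remark 2:* The middle term of (28) is the rate for Gaussian noise without impulses. Symmetric impulses add only the last term, whatever their amplitudes, and this term stops growing at $T=L$. Without any noise, (1) gives $\mathcal E_T\le R^2$. With impulses alone and $T\ge L$, the minimax error has order $R^2\log(1+L)$. No dimension-free version of (1) therefore survives impulsive noise. Appendix B also shows that the factor $\delta^{-2}$ in (19) has the right order for long filters.

*Remark 3:* Theorem 3 also covers the model behind (2). There the background noise $\vartheta$ is zero-mean and $\sigma^2$-sub-Gaussian, but need not be symmetric. Take $\delta=(1-2p)/2$, $\rho^2=2\sigma^2\max\{1/\delta,\log(1/p)\}$ and $\varepsilon=R^{-2}$. Then

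$$b\le p\rho+\mathrm E_i\{(|\vartheta|-\rho)_+\}\le p\rho+\frac{2\sigma^2}\rho\exp\Big(-\frac{\rho^2}{2\sigma^2}\Big)\le2p\rho.$$

For $p$ bounded away from $1/2$ and a fixed confidence level, this recovers the first term of (2). It replaces the second term by

$$O\big(\sigma^2\log(1/p)\,L\log(2+TR^2/\sigma^2)+R^2\log(1+L)\big).$$

For symmetric background noise, Theorem 4 also removes the factors $\log(1/p)$.

*Remark 4:* D-RDM can be used alone. With $\Lambda=\max\{\rho^2,4R^2\}$, the truncation in (24) is inactive. Take $\varepsilon=R^{-2}$, with $\delta$ and $\rho$ as in the proof of Theorem 4. For fixed $p$, a single filter then achieves

$$\mathrm E\{\mathcal E_T\}=O\big(q^2\sigma^2T+(R^2+\sigma^2)L\log(1+T)\big)$$

at a cost of $O(L^2)$ per iteration.

*Remark 5:* The bounds also control the mean-square deviation. Let node $k$ fit a vector $\hat{\boldsymbol w}_k$ to the predictions $\hat d_m(i)$ by least squares with weights $[\boldsymbol C^{T-i}]_{m,k}$. This requires diffusing two running sums. Let $\boldsymbol\Phi_k$ be the weighted Gram matrix, assumed invertible.

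The vector $\boldsymbol w^o-\hat{\boldsymbol w}_k$ is the weighted least-squares fit to the errors $e_m(i)$. Its squared $\boldsymbol\Phi_k$-norm is therefore at most their weighted energy. Averaging over $k$ gives

$$\frac1N\sum_k\|\boldsymbol w^o-\hat{\boldsymbol w}_k\|^2\le\frac{\mathcal E_T}{\min_k\lambda_{\min}(\boldsymbol\Phi_k)}.$$

On a connected network, $\boldsymbol\Phi_k$ collects regressors from all nodes, so no single node needs an exciting input.

## V. Conclusion

For arbitrary regressors of norm at most one and a parameter vector of bounded norm, we have found the minimax cumulative error under the noise model (27), up to factors depending only on the impulse probability. The algorithms that attain it learn a separate threshold for each direction and give large errors a negative weight.

The results are theoretical, and no simulations are reported. The algorithms cost more than NLMS, and the dependence on $p$ in (29) is not sharp. No gain from cooperation is claimed for $\mathcal E_T$. None exists in the worst case, because all nodes may receive identical data. The gain under spatially independent noise, and the cases of sparse or time-varying $\boldsymbol w^o$, are not treated.

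## Appendix A: Proof of Theorem 2

Put $\mu=\delta/12$, and define at each node

$$V=\|\boldsymbol w^o-\boldsymbol w\|_{\boldsymbol A}^2-\log\det\boldsymbol A,\qquad y=\frac{s+e^2}{\Lambda+s}.$$

Updates with $\boldsymbol u=\boldsymbol 0$ have $y=0$ and are ignored. Since $|e|\le2R$,

$$\min\{e^2/\Lambda,1\}\le y\le K:=\max\{1,4R^2/\Lambda\}.\tag{A.1}$$

*Adaptation.* The vector $\boldsymbol w'$ is the projection of $\boldsymbol w$, in the $\boldsymbol A$-norm, onto the slab $\{\boldsymbol x:|\boldsymbol u^{\mathrm T}\boldsymbol x|\le R\}$. The slab contains $\boldsymbol w^o$, so the projection does not increase $V$. Moreover $\boldsymbol u^{\mathrm T}(\boldsymbol w^o-\boldsymbol w')=e$. From (11),

$$\|\boldsymbol w^o-\boldsymbol w^+\|_{\boldsymbol A^+}^2=\|\boldsymbol w^o-\boldsymbol w'\|_{\boldsymbol A}^2+\eta ae^2-2\eta\chi e+\frac{\eta^2\chi^2s}{1+\eta as},$$

$$\log\det\boldsymbol A^+-\log\det\boldsymbol A=\log(1+\eta as)\ge\eta as-\eta^2s^2.$$

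Since $\rho^2\le\Lambda$, we have $\eta\chi^2\le4\mu$ and $\eta s\le\mu$. The two second-order terms therefore total at most

$$\eta s\Big(\frac{4\mu}{1-\mu}+\mu\Big)\le6\mu\eta s=\frac{\delta\eta s}2.$$

Hence

$$V^+\le V-\eta G+\frac{\delta\eta s}2.\tag{A.2}$$

By (15), (14) and (22),

$$\mathrm E_i\{G\}\ge\delta(s+e^2)-4b|e|\ge\delta s+\frac\delta2e^2-\frac{8b^2}\delta.$$

With $Z=\eta(\mathrm E_i\{G\}-G)$, inequality (A.2) becomes

$$V^+\le V-\frac{\mu\delta}2y+\frac{8\mu b^2}{\delta\Lambda}+Z.\tag{A.3}$$

*Combination.* Put $\boldsymbol g=\boldsymbol A(\boldsymbol w^o-\boldsymbol w)$. Then $V=\boldsymbol g^{\mathrm T}\boldsymbol A^{-1}\boldsymbol g-\log\det\boldsymbol A$, which is jointly convex in $(\boldsymbol A,\boldsymbol g)$. Step (12) takes convex combinations of these pairs. Since $\boldsymbol C$ is doubly stochastic, it does not increase the network average of $V$.

*Summation.* Initially $V\le\varepsilon R^2-L\log\varepsilon$. At time $T$, the average trace of $\boldsymbol A_{k,T}$ is at most $\varepsilon L+\mu T/\Lambda$. By concavity of the logarithm, the average of $V$ is then at least $-L\log(\varepsilon+\mu T/(\Lambda L))$. Summing (A.3) gives

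$$\frac{\mu\delta}2\langle y\rangle_T\le D_T+\frac{8\mu}{\delta\Lambda}\langle b^2\rangle_T+\langle Z\rangle_T.\tag{A.4}$$

From $|a|\le1$, $|\chi|\le2\xi$ and $\xi^2\le\Lambda+s$, we get

$$|\eta G|\le\mu(y+4\sqrt y)\le5\mu\sqrt{Ky}.$$

Thus $Z$ is bounded and has mean zero. Taking expectations in (A.4) and using (A.1) proves (24).

Lemma 2, with $\omega^2=25\mu^2Ky$ and $\theta=\delta/(50\mu K)$, gives

$$\langle Z\rangle_T\le\frac{\mu\delta}4\langle y\rangle_T+\frac{50\mu K}\delta\log\frac1\beta$$

for all $T$, with probability at least $1-\beta$. Substitution into (A.4) proves (25). ∎

## Appendix B: Proof of the Lower Bound in Theorem 4

It suffices to treat the three terms of (28) separately, each truncated at $R^2T$. The first two arguments are standard and assume $\sigma>0$.

**First term.** We use the two-point argument of [20]. Let $\boldsymbol u_i=\boldsymbol\iota_1$ and $\boldsymbol w^o=\pm\Delta\boldsymbol\iota_1$, where $\Delta=\min\{q\sigma,R\}$. Let $f_\pm$ be the Gaussian densities with means $\pm\Delta$ and variance $\sigma^2$. Their total variation distance is at most $2\Delta/(\sigma\sqrt{2\pi})\le q$.

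Hence $(1-q)\max\{f_+,f_-\}$ has mass at most one and can be completed to a probability law. Draw the measurements independently from this law. Under either sign, the noise has the form (27) with Gaussian $F_0=F_1$. Every prediction has squared error at least $\Delta^2$ on average over the two signs. Therefore

$$\mathcal E_T^*\ge\min\{q^2\sigma^2T,R^2T\}.$$

**Second term.** Let the noise be Gaussian with variance $\sigma^2$. Let the regressors cycle through $\boldsymbol\iota_1,\dots,\boldsymbol\iota_J$, where $J\le L$. Put $\Delta=R/\sqrt J$. Draw the first $J$ coordinates of $\boldsymbol w^o$ independently from the density $\Delta^{-1}\cos^2(\pi x/(2\Delta))$ on $[-\Delta,\Delta]$, and set the others to zero.

By the van Trees inequality [21], an estimate of one coordinate from $n$ observations has Bayes risk at least $(n/\sigma^2+\pi^2/\Delta^2)^{-1}$. At time $i$, the current coordinate has been observed at most $i/J$ times. With $\gamma=R\sqrt T/\sigma$,

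$$\mathcal E_T^*\ge\int_0^T\frac{dx}{x/(J\sigma^2)+\pi^2J/R^2}=J\sigma^2\log\Big(1+\frac{\gamma^2}{\pi^2J^2}\Big)\ge\frac{J\sigma^2}{\pi^2}\log\Big(1+\frac{\gamma^2}{J^2}\Big).$$

If $\gamma<1$, take $J=1$ to obtain a constant times $R^2T$. If $\gamma\ge1$, take $J=\min\{L,\lfloor\gamma\rfloor\}$ to obtain a constant times $\sigma^2L\log(1+\gamma/L)$.

**Third term.** A predictor can simulate independent Gaussian background noise by itself, so it suffices to work without it. Let the impulses be i.i.d. and symmetric, with

$$\mathrm P\{v=jR\}=(1-p)\Big(\frac p{2-p}\Big)^{|j|},\qquad j\in\mathbb Z.$$

Shifting this law by $R$ gives a likelihood ratio of at most $2/p$. The second moment of that ratio is therefore at most $\Gamma=2/p$.

Present each of $\boldsymbol\iota_1,\dots,\boldsymbol\iota_J$ exactly $\tau$ times, where $J\le L$ and $J\tau\le T$, and use zero regressors afterwards. Let $\mathrm Q_0$ be the law of the experiment under $\boldsymbol w^o=\boldsymbol 0$, and let $\mathrm Q_j$ be its law under $\boldsymbol w^o=R\boldsymbol\iota_j$. Let $\Omega_j$ be the event that some prediction on $\boldsymbol\iota_j$ is at least $R/2$. The two laws differ in only $\tau$ measurements, so the Cauchy–Schwarz inequality gives

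$$\mathrm Q_j(\Omega_j)^2\le\Gamma^\tau\mathrm Q_0(\Omega_j).$$

There are two cases.

- If $\mathrm Q_0(\Omega_j)\le\Gamma^{-\tau}/4$ for some $j$, then $\mathrm Q_j(\Omega_j)\le1/2$. The expected error under $\mathrm Q_j$ is at least $\tau R^2/8$.
- Otherwise, the expected error under $\mathrm Q_0$ is at least $(R^2/4)\sum_j\mathrm Q_0(\Omega_j)\ge J\Gamma^{-\tau}R^2/16$.

Consequently,

$$\mathcal E_T^*\ge R^2\min\Big\{\frac\tau8,\frac{J\,\Gamma^{-\tau}}{16}\Big\}.\tag{B.1}$$

Put $H=\min\{L,T\}$, and let $\tau\ge0$ be the largest integer with $(4\Gamma)^\tau\le H$. If $\tau\ge1$, take $J=\lfloor H/\tau\rfloor$. Then $J\Gamma^{-\tau}\ge4^\tau/(2\tau)\ge2\tau$, and (B.1) gives $\mathcal E_T^*\ge\tau R^2/8$.

The first prediction alone gives $\mathcal E_T^*\ge R^2$, by taking $\boldsymbol w^o=\pm R\boldsymbol\iota_1$. Since $1+H\le(8\Gamma)^{\tau+1}$, in every case

$$\mathcal E_T^*\ge\frac{(\tau+1)R^2}9\ge\frac{R^2\log(1+H)}{9\log(16/p)}.$$

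This completes the proof. ∎

**Dependence on the margin.** Let $1/4\le p<1/2$ and $\delta=1-2p$. In the last experiment, let the impulses instead exchange the outputs $0$ and $R$ with probability $p$. This noise belongs to $\mathcal V(0,p,p)$. The argument for (B.1) applies with

$$\Gamma=1+\frac{\delta^2}{p(1-p)}\le1+\frac{16\delta^2}3.$$

Take $J=L$ and $\tau=\lfloor\log L/(2\log\Gamma)\rfloor$, so that $J\Gamma^{-\tau}\ge\sqrt L$. For $L$ large enough in terms of $\delta$, and $T\ge L\tau$, every predictor has worst-case expected error at least a constant times $R^2\delta^{-2}\log L$. This matches the first term of (19).

At $p=1/2$ the two hypotheses have the same output law. A constant regressor then forces an error of at least $R^2T/4$.
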